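# Information Discriminant Analysis without Global Optimization: Bayes-Optimal Local Maxima and a Sharp Oracle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**—Information discriminant analysis (IDA) extracts linear features by maximizing a nonconcave criterion, the μ-measure. Nenadic proved that a global maximizer is Bayes-optimal when Gaussian classes differ only within a subspace of the chosen dimension. We remove the need for a global maximizer and for an exact signal subspace. Under Nenadic's hypothesis, every local maximizer is Bayes-optimal, and gradient ascent on whitened data approaches the Bayes error geometrically from every start outside an explicit null set. For arbitrary class means and covariances, we bound the loss of μ after $k$ steps by a multiple of the loss of any competing subspace plus a term of order $1/k$. The bound needs no spectral gap, and for Gaussian classes it controls the excess Bayes error. Examples show that both terms have the right order and that the theorem on local maxima fails with one feature too few.

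**Index Terms**—Feature extraction, Bayes error, heteroscedastic discriminant analysis, sufficient dimension reduction, local maxima, gradient ascent.

## 1 Introduction

A linear feature extractor is Bayes-optimal if its features can be classified as accurately as the original data. For Gaussian classes with a common covariance, linear discriminant analysis finds such features by solving an eigenvalue problem. Likelihood and information criteria for unequal covariances, such as that of Kumar and Andreou [1], have to be maximized numerically.

One of these criteria is the μ-measure of Nenadic [2], used earlier by Padmanabhan and Dharanipragada [3]. The main result of [2], its Theorem 4, concerns Gaussian classes whose data split linearly into an $m$-dimensional signal and a noise that is independent of the class given the signal. It states that a *global* maximizer of μ over $m$-dimensional feature spaces is Bayes-optimal. The algorithms in [2] are local, and the evidence that they avoid poor local maxima is experimental.

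Cook and Forzani [4] obtained the same criterion as a profile likelihood. Without assuming normality, they identified its population maximizer with the subspace of sliced average variance estimation (SAVE) [5]. For Gaussian classes, this is the minimal sufficient subspace studied in [6], [7]. Their result and its extension to measurement error [8] again concern the global maximizer and an exact signal subspace.

Results on local maxima exist for related problems: a single ratio of determinants [9], a regularized log-determinant criterion in which the features are free variables [10], and heteroscedastic principal component analysis [11]. They rest on the strict saddle property, which μ lacks (Section 4.3). The closest analysis is that of Bietti, Bruna, and Pillaud-Vivien [12]. For least-squares regression in an exact multi-index model with standard Gaussian inputs, they exclude bad local minima and give escape times for the gradient flow on the Grassmannian. That analysis uses the Hermite expansion of the squared loss and does not cover μ.

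This paper strengthens Theorem 4 of [2] in three ways.

1. Its conclusion holds for every *local* maximizer (Theorem 1). If no class is redundant, local maximizers are Bayes-optimal whenever any $m$ linear features are (Corollary 1).
2. With *no assumption of a signal subspace*, gradient ascent satisfies an explicit oracle inequality after every number of steps (Theorem 2).
3. When a signal subspace exists, we determine exactly which starting points lead to it and prove a geometric rate (Theorem 3).

Section 2 relates μ to the Bayes error, and Section 3 proves the three theorems. Section 4 gives examples showing that they are sharp. Sections 5 and 6 contain a discussion and conclusions. The proofs of the propositions and corollaries are in the appendices.

## 2 The μ-Measure and the Bayes Error

Let $\mathrm R\in\mathbb R^n$ have class label $\Omega\in\{\omega_1,\dots,\omega_c\}$, with priors $p_i>0$, class means $\boldsymbol m_i$, and class covariances $\Sigma_i>0$. Let $\Sigma$ be the covariance of $\mathrm R$, and write $\langle X_i\rangle=\sum_ip_iX_i$. Inequalities between symmetric matrices refer to the positive semidefinite order. We write $|\cdot|$ for the determinant, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

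For a full-rank $T\in\mathbb R^{m\times n}$, the μ-measure and its *loss* are

$$\mu(T)=\tfrac12\Big[\log|T\Sigma T^{\top}|-\big\langle\log|T\Sigma_iT^{\top}|\big\rangle\Big],\qquad \Delta(T)=\mu(I_n)-\mu(T).$$

Let $\varepsilon(T)$ and $\varepsilon_{\mathrm R}$ be the Bayes errors of $T\mathrm R$ and $\mathrm R$. The functions $\mu$, $\Delta$, and $\varepsilon$ depend only on the row space $\mathcal T$ of $T$, so we also apply them to subspaces, with $\mu(\{0\})=0$.

An invertible affine change of the data only relabels the subspaces. We therefore assume throughout that the data are *whitened*: $\langle\boldsymbol m_i\rangle=0$ and $\Sigma=I$. With $D_i=\Sigma_i-I$, this gives

$$\langle D_i+\boldsymbol m_i\boldsymbol m_i^{\top}\rangle=0. \tag{1}$$

We take $TT^{\top}=I_m$ and put $P=T^{\top}T$ and $Q=I-P$. Fix $0<a\le1\le b$ with $aI\le\Sigma_i\le bI$ for all $i$, and let $\kappa=b/a$. Define

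$$M=\langle D_i^2+\boldsymbol m_i\boldsymbol m_i^{\top}\rangle,\qquad K=\langle\Sigma_i^{-1}\rangle-I=\langle D_i\Sigma_i^{-1}D_i+\boldsymbol m_i\boldsymbol m_i^{\top}\rangle, \tag{2}$$

where the last equality follows from (1). Then

$$M/b\le K\le M/a,\qquad K\le\kappa I. \tag{3}$$

The *signal subspace* $\mathcal S$ is the common range of $M$ and $K$, and $r=\dim\mathcal S$. It is spanned by the means and the columns of the $D_i$, and it is the SAVE subspace. We allow $r=n$. Finally, let

$$L(T)=\operatorname{tr}(QM)=\big\langle\|QD_i\|_F^2+\|Q\boldsymbol m_i\|^2\big\rangle .$$

**Lemma 1 (Loss of μ).** *For every feature space, including $\{0\}$,*

$$\frac{L(T)}{4b}\le\Delta(T)\le\frac12\operatorname{tr}(QK)\le\frac{L(T)}{2a}. \tag{4}$$

*In particular, $\Delta(T)=0$ if and only if $\mathcal S\subseteq\mathcal T$. If the classes are Gaussian, then*

$$0\le\varepsilon(T)-\varepsilon_{\mathrm R}\le\sqrt{\Delta(T)/2}. \tag{5}$$

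**Proof.** Let the rows of $T_\perp$ be an orthonormal basis of $\mathcal T^\perp$. The Schur complement formula gives

$$2\Delta(T)=\big\langle\log|T_\perp\Sigma_i^{-1}T_\perp^{\top}|\big\rangle .$$

The upper bounds in (4) follow from $\log|X|\le\operatorname{tr}(X-I)$ and (3).

For a unit vector $v$, Jensen's inequality gives $\log(v^{\top}\Sigma_i^{-1}v)\ge-v^{\top}(\log\Sigma_i)v$. Sum this over an orthonormal basis of $\mathcal T^\perp$ that diagonalizes the compression of $\Sigma_i^{-1}$. Averaging and using (1), we get

$$2\Delta(T)\ge\big\langle\operatorname{tr}\,Q(D_i-\log\Sigma_i+\boldsymbol m_i\boldsymbol m_i^{\top})\big\rangle .$$

For $0<x\le b$ we have $x-1-\log x=\int_1^x\frac{t-1}{t}\,dt\ge\frac{(x-1)^2}{2b}$. This proves the lower bound.

Now let the classes be Gaussian. Given $T\mathrm R$ and $\omega_i$, the vector $T_\perp\mathrm R$ is Gaussian with covariance $(T_\perp\Sigma_i^{-1}T_\perp^{\top})^{-1}$. Its entropy given $T\mathrm R$ alone is at most that of a standard Gaussian vector, because its covariance is $I$. Subtracting the two entropies shows that the conditional mutual information of $\Omega$ and $\mathrm R$ given $T\mathrm R$ is at most $\Delta(T)$.

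This information is the expected Kullback–Leibler divergence of the posterior given $\mathrm R$ from the posterior given $T\mathrm R$. The excess Bayes error is the expected difference of the largest entries of these posteriors, so it is at most their expected total variation distance. The inequalities of Pinsker and Jensen give (5). □

The entropy comparison above is the one used in [2]. Spectral surrogates like those in (4) appear in approximate IDA [13] and in stationary subspace analysis [14].

For Gaussian classes, the hypothesis of Theorem 4 of [2] is equivalent to $r\le m$. Indeed, the proof in [2] shows that the signal has $\Delta=0$, so $r\le m$ by Lemma 1. Conversely, if $\mathcal S\subseteq\mathcal T$, then $T_\perp\mathrm R$ is independent of $(T\mathrm R,\Omega)$.

## 3 Bayes Optimality under Local Maximization

From now on, $1\le m<n$. The classes need not be Gaussian unless this is stated.

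### 3.1 One Step of Gradient Ascent

Put $A_i=T\Sigma_iT^{\top}$. The gradient of μ is [2, (15)]

$$G=T-\langle A_i^{-1}T\Sigma_i\rangle,$$

and it satisfies $GT^{\top}=0$. A gradient step followed by orthonormalization is

$$T_+=(I+\eta^2GG^{\top})^{-1/2}(T+\eta G),\qquad 0<\eta\le\frac1{4\kappa}. \tag{6}$$

We write $T_0,T_1,\dots$ for the iterates of (6) with a fixed $\eta$.

The features $T\mathrm R$ are themselves whitened, and $aI\le A_i\le bI$. Applying (2) and (3) to them gives

$$H:=\langle A_i^{-1}\rangle-I=\big\langle(A_i-I)A_i^{-1}(A_i-I)+T\boldsymbol m_i\boldsymbol m_i^{\top}T^{\top}\big\rangle,$$

$$\frac1b\big\langle(TD_iT^{\top})^2+T\boldsymbol m_i\boldsymbol m_i^{\top}T^{\top}\big\rangle\le H\le\kappa I. \tag{7}$$

All three theorems rest on part (ii) of the next lemma.

**Lemma 2 (One Step).** *With $P_+=T_+^{\top}T_+$, the following hold:*

(i) $\mu(T_+)\ge\mu(T)+\frac\eta2\|G\|_F^2$;

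(ii) $P_+\le P-\eta\,T^{\top}HT+\eta K$;

(iii) $T^{\top}HT\le K+Q$.

**Proof.** Let $\tilde T=T+\eta G$, so that $\tilde T\tilde T^{\top}\ge I$. By concavity of the log-determinant,

$$\mu(\tilde T)-\mu(T)\ge-\eta\big\langle\operatorname{tr}A_i^{-1}T\Sigma_iG^{\top}\big\rangle-\frac{\eta^2}2\big\langle\operatorname{tr}A_i^{-1}G\Sigma_iG^{\top}\big\rangle\ge\Big(\eta-\frac{\kappa\eta^2}2\Big)\|G\|_F^2 .$$

This proves (i).

For (ii), form matrices $Y$ and $Z$ by placing side by side the blocks

$$Y_i=\sqrt{p_i}\,\big[(A_i^{-1}-I)T\Sigma_i^{1/2},\ -T\boldsymbol m_i\big],\qquad Z_i=\sqrt{p_i}\,\big[D_i\Sigma_i^{-1/2},\ \boldsymbol m_i\big].$$

Then $YY^{\top}=H$ and $ZZ^{\top}=K$. By (1),

$$YZ^{\top}=\langle A_i^{-1}TD_i\rangle=-G-HT.$$

Thus $G=-YJ$, where $J=Y^{\top}T+Z^{\top}$. Since $\eta Y^{\top}Y\le I$ by (7),

$$\begin{aligned}
P_+\le\tilde T^{\top}\tilde T&\le P+\eta\big(J^{\top}J-T^{\top}YJ-J^{\top}Y^{\top}T\big)\\
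&=P+\eta\big(ZZ^{\top}-T^{\top}YY^{\top}T\big),
\end{aligned}$$

which is (ii).

Finally, $\Sigma_i^{1/2}T^{\top}A_i^{-1}T\Sigma_i^{1/2}$ is an orthogonal projection, so $T^{\top}A_i^{-1}T\le\Sigma_i^{-1}$. Averaging and subtracting $P$ gives (iii). □

### 3.2 Local Maxima of the μ-Measure

**Theorem 1 (Local Maxima).** *Every local maximizer of μ among $m$-dimensional feature spaces satisfies $\mathcal T\subseteq\mathcal S$ or $\mathcal S\subseteq\mathcal T$. If $r\le m$, every local maximizer therefore contains $\mathcal S$ and is a global maximizer. If, in addition, the classes are Gaussian, it is Bayes-optimal.*

**Proof.** At a local maximizer, $G=0$ and $P_+=P$. Lemma 2(ii) gives $T^{\top}HT\le K$. If $H>0$, then $Tw=0$ for every $w\in\ker K=\mathcal S^\perp$, and so $\mathcal T\subseteq\mathcal S$.

Otherwise, $Hx=0$ for a unit vector $x$, and (7) gives $A_ix=x$ for all $i$. Put $w=T^{\top}x$ and $\mathcal U=\mathcal T\cap w^\perp$. In an orthonormal basis of $\mathcal T$ ending with $w$, each $A_i$ is block diagonal with last block $1$. Hence $\mu(\mathcal T)=\mu(\mathcal U)$.

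For a unit vector $v\perp\mathcal U$, apply Lemma 1 to the data projected on $\mathcal U+\mathbb Rv$. With $P_{\mathcal U}$ the orthogonal projection on $\mathcal U$, this gives

$$\mu(\mathcal U+\mathbb Rv)-\mu(\mathcal U)\ge\frac1{4b}\big\langle\|P_{\mathcal U}D_iv\|^2+(v^{\top}D_iv)^2+(v^{\top}\boldsymbol m_i)^2\big\rangle .$$

By local maximality, the left side is nonpositive for $v$ near $w$. The homogeneous polynomials $P_{\mathcal U}D_iv$, $v^{\top}D_iv$, and $v^{\top}\boldsymbol m_i$ thus vanish on a nonempty open cone in $\mathcal U^\perp$, and hence on all of $\mathcal U^\perp$. By polarization, $u^{\top}D_iv=0$ for all $u,v\in\mathcal U^\perp$. It follows that $D_iv=0$ and $\boldsymbol m_i^{\top}v=0$ on $\mathcal U^\perp$. Therefore $\mathcal S\subseteq\mathcal U\subseteq\mathcal T$.

The remaining claims follow by comparing dimensions and using Lemma 1. □

The theorem also applies when too few features are requested: for $m<r$, every local maximizer lies inside the signal subspace. The next result shows that $r\le m$ is the exact condition for Bayes optimality when no class is redundant.

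**Corollary 1.** *Let the classes be Gaussian, and let each class be the unique Bayes decision at some point of $\mathbb R^n$. The following are equivalent:*

(a) *some $m$-dimensional feature space is Bayes-optimal;*

(b) $r\le m$;

(c) *every local maximizer of μ is Bayes-optimal.*

The proof is in Appendix III. The equivalence of (a) and (b) is in the spirit of [6], [7]. The new part is (c).

### 3.3 An Oracle Inequality for Arbitrary Classes

Let $\mathcal V$ be a subspace of dimension $s\le m$, and let the columns of $S$ be an orthonormal basis of it. Define

$$\Phi(T,\mathcal V)=\operatorname{tr}(S^{\top}PS)^{-1}-s=\sum_{j=1}^s\tan^2\theta_j,$$

where the $\theta_j$ are the principal angles between $\mathcal V$ and $\mathcal T$. We set $\Phi=\infty$ if $T$ annihilates a nonzero vector of $\mathcal V$. Principal angles are a standard measure of progress for subspace iterations; see [12], [15] for gradient methods.

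If $\Phi(T,\mathcal V)<\infty$, then $\mathcal T\cap\mathcal V^\perp$ has dimension $m-s$. We call $\mathcal V\oplus(\mathcal T\cap\mathcal V^\perp)$ the *completion* of $\mathcal V$ along $T$. Completion appends an identity block to $S^{\top}PS$, so it preserves $\Phi(T,\mathcal V)$. It does not increase $L(\mathcal V)$.

**Proposition 1.** *Let $\dim\mathcal V=m$ and $1+\Phi(T,\mathcal V)\le\rho<\infty$, and suppose that $\rho L(\mathcal V)\le a$. Then*

$$\Phi(T_+,\mathcal V)\le\Phi(T,\mathcal V)-\frac\eta{4b}\Big[L(T)-24\kappa\rho^2L(\mathcal V)\Big].$$

The proof is in Appendix I.

**Theorem 2 (Oracle Inequality).** *Let the class means and positive definite covariances be arbitrary. Let $\mathcal V$ be any subspace of dimension at most $m$ with $\Phi_0=\Phi(T_0,\mathcal V)<\infty$. For every $k\ge0$,*

$$\Delta(T_k)\le48\kappa^2(1+\Phi_0)^2\,\Delta(\mathcal V)+\frac{2\kappa\,\Phi_0}{\eta\,(k+1)}. \tag{8}$$

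*If the classes are Gaussian, then*

$$\varepsilon(T_k)-\varepsilon_{\mathrm R}\le5\kappa(1+\Phi_0)\sqrt{\Delta(\mathcal V)}+\sqrt{\frac{\kappa\,\Phi_0}{\eta\,(k+1)}}. \tag{9}$$

**Proof.** Put $\rho=1+\Phi_0$. Let $\mathcal V_*$ be the completion of $\mathcal V$ along $T_0$, and put $L_*=L(\mathcal V_*)$. By (4), $L_*/a\le4\kappa\Delta(\mathcal V)$.

Suppose first that $\rho L_*\le a$. We claim that some $j\in\{0,\dots,k\}$ satisfies

$$L(T_j)\le24\kappa\rho^2L_*+\frac{4b\,\Phi_0}{\eta(k+1)}.$$

If not, Proposition 1 shows by induction that each of the first $k+1$ steps lowers $\Phi(\cdot,\mathcal V_*)$ by more than $\Phi_0/(k+1)$. The proposition remains applicable because $\Phi$ stays at most $\Phi_0$. We would get $\Phi(T_{k+1},\mathcal V_*)<0$, which is impossible. For the index $j$ of the claim, Lemma 2(i) and (4) give $\Delta(T_k)\le\Delta(T_j)\le L(T_j)/(2a)$. This proves (8) in the first case.

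Suppose now that $\rho L_*>a$. Let $P_*$ be the orthogonal projection on $\mathcal V_*$, and let $Q_0=I-T_0^{\top}T_0$. Then $\|Q_0P_*\|_F^2=\sum_j\sin^2\theta_j\le\Phi_0$. By Lemma 2(i), (3), and (4),

$$\begin{aligned}
\Delta(T_k)\le\tfrac12\|Q_0K^{1/2}\|_F^2&\le\|Q_0P_*K^{1/2}\|_F^2+\|(I-P_*)K^{1/2}\|_F^2\\
&\le\kappa\Phi_0+L_*/a\le(\kappa\rho\Phi_0+1)L_*/a\le4\kappa^2\rho^2\Delta(\mathcal V).
\end{aligned}$$

So (8) holds in this case too. Inequality (9) follows from (5) and (8). □

The iteration does not use $\mathcal V$, so $\mathcal V$ may be taken to be the unknown global maximizer of μ. For Gaussian classes with $r\le m$, the choice $\mathcal V=\mathcal S$ makes the first term of (9) vanish. The number of classes and the dimension enter only through $\kappa$ and $\Phi_0$. For a random start, $\Phi_0$ is of polynomial size.

**Proposition 2.** *Let $\mathcal T_0$ be uniformly distributed, and let $\mathcal V$ be a fixed subspace of dimension $s$, where $1\le s\le m$. For $0<\delta<1$, we have $\Phi(T_0,\mathcal V)\le4s^2n/\delta^2$ with probability at least $1-\delta$. If $m\ge s+2$, its expectation is at most $s(n-s)/(m-s-1)$.*

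The proof is in Appendix II.

### 3.4 Convergence to the Signal Subspace

**Theorem 3 (Basin of Attraction).** *Let $1\le r\le m$, and let $\gamma$ be the smallest positive eigenvalue of $M$. Put $\beta=\eta\gamma/(4b)$ and $\Phi_k=\Phi(T_k,\mathcal S)$.*

(i) *If $T_0$ is injective on $\mathcal S$, then for all $k$,*

$$\Phi_k\le\Phi_0\,e^{\Phi_0-\beta k},\qquad\Delta(T_k)\le\kappa\Phi_k/2 .$$

*For Gaussian classes, $\varepsilon(T_k)-\varepsilon_{\mathrm R}\le\frac12\sqrt{\kappa\Phi_k}$.*

(ii) *Otherwise, $\Delta(T_k)\ge\gamma/(4b)$ for all $k$.*

**Proof.** Suppose that $\Phi_k<\infty$, and let $\mathcal V$ be the completion of $\mathcal S$ along $T_k$. Then $L(\mathcal V)=0$ and $\Phi(T_k,\mathcal V)=\Phi_k$. We also have $\Phi_{k+1}\le\Phi(T_{k+1},\mathcal V)$. Indeed, if $0<C\le I$ has principal block $C_{11}$, then $C_{11}^{-1}\le(C^{-1})_{11}$ and $C^{-1}\ge I$.

Let $\theta_j$ be the angles between $\mathcal S$ and $\mathcal T_k$. Then

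$$L(T_k)\ge\gamma\sum_j\sin^2\theta_j\ge\frac{\gamma\,\Phi_k}{1+\Phi_k}. \tag{10}$$

Proposition 1 now gives $\Phi_{k+1}\le\Phi_k-\beta\Phi_k/(1+\Phi_k)$. Consequently,

$$\Phi_{k+1}e^{\Phi_{k+1}}\le\Phi_ke^{-\beta/(1+\Phi_k)}\,e^{\Phi_k-\beta\Phi_k/(1+\Phi_k)}=e^{-\beta}\,\Phi_ke^{\Phi_k}.$$

Induction gives the bound on $\Phi_k$. Since $K\le\kappa I$ has range $\mathcal S$, (4) gives $2\Delta(T_k)\le\kappa\sum_j\sin^2\theta_j\le\kappa\Phi_k$. Together with (5), this proves (i).

For (ii), let $w=T^{\top}x$ lie in $\mathcal T\cap\mathcal S^\perp$. Then $\Sigma_iw=w$ and $A_ix=x$, so $x^{\top}G=0$. Hence $w$ also lies in the row space of $T_+$, and $\dim(\mathcal T_k\cap\mathcal S^\perp)$ never decreases. The matrix $T_k$ fails to be injective on $\mathcal S$ exactly when this dimension exceeds $m-r$. Thus every $T_k$ annihilates some unit vector $v\in\mathcal S$, and $L(T_k)\ge v^{\top}Mv\ge\gamma$. Now apply (4). □

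The starts in (ii) form a null set. From any other start, $\Phi_k\le\xi$ as soon as $k\ge\beta^{-1}[\Phi_0+\log(\Phi_0/\xi)]$.

### 3.5 Estimated Moments

Sample moments generally have no proper signal subspace, even when the population does. Theorem 2 still applies to them.

**Corollary 2.** *Fix Gaussian classes with $1\le r\le m$, and draw $N$ independent labeled observations. Whiten the sample and run (6) on its priors and moments, with $\eta=1/(4\hat\kappa)$, where $\hat\kappa$ is the least admissible value of $\kappa$ for the sample. Use a uniform random start independent of the sample.*

(i) *After $k_N\ge1$ steps, the Bayes error of the extracted features exceeds $\varepsilon_{\mathrm R}$ by $O_P(N^{-1/2}+k_N^{-1/2})$.*

(ii) *If $m=r$, then, with probability tending to one as $N\to\infty$, the feature spaces converge to the unique global maximizer of the sample μ-measure.*

The proof is in Appendix IV. The maximizer in (ii) is the maximum likelihood estimator of [4]. A single random start thus computes that estimator with probability tending to one.

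## 4 Sharpness of the Results

All examples have two equally likely, centered Gaussian classes with covariances $I\pm D$, where $\|D\|\le\frac12$. We take $\kappa=3$ and $\eta\le1/12$. Then $\mu(T)$ is the sum of

$$\varphi(z)=-\tfrac14\log(1-z^2)$$

over the eigenvalues $z$ of $TDT^{\top}$. For $0\le z\le y\le\frac12$, this even function satisfies

$$0\le\varphi'(z)\le2z/3,\qquad\varphi(z)\le z^2/3,\qquad\varphi(y)-\varphi(z)\ge(y^2-z^2)/4 .$$

### 4.1 Too Few Features

For any $m<r\le n$, let $D=\operatorname{diag}(-\delta I_m,\frac12I_{r-m},0_{n-r})$ with $0<\delta<\frac12$, and let $T^\circ=[I_m,0]$. Near $T^\circ$ we have $-\delta I\le TDT^{\top}\le0$, so $T^\circ$ is a local maximizer. As $\delta\to0$, its Bayes error tends to $\frac12$. Replacing one of its coordinates by coordinate $m+1$ increases μ and gives an error bounded away from $\frac12$. The condition $r\le m$ in Theorem 1 therefore cannot be relaxed for any $m$.

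For $r=m+1$, the new subspace has loss $\varphi(\delta)\to0$, whereas $\Delta(T^\circ)=\varphi(\frac12)$. An arbitrarily small violation of the hypothesis of [2] can thus create a poor local maximum. Any guarantee like (8) must depend on the starting point.

### 4.2 Dependence on the Starting Point

Let $n=2$, $m=1$, $D=\operatorname{diag}(\tau,-\delta)$, and $T=(\cos\theta,\sin\theta)$ with $0<\theta<\pi/2$. Let $\mathcal V$ be the first axis, so that $\Phi=\tan^2\theta$. With $z=\tau\cos^2\theta-\delta\sin^2\theta$, the iteration is

$$\theta_+=\theta+\arctan(\eta\mu'(\theta)),\qquad\mu'(\theta)=-2(\tau+\delta)\varphi'(z)\sin\theta\cos\theta .$$

Given $\Phi_0\ge2$, take $\tau=\frac12$ and $\delta=1/\Phi_0$. Initially $z<0$. Whenever $z<0$, we have $0<\eta\mu'<\cos\theta<\pi/2-\theta$. So $\theta$ increases and stays below $\pi/2$, and $z$ stays in $[-\delta,0)$. Hence $\Delta(T_k)\ge\varphi(\frac12)\ge\frac1{16}$, while $\Delta(\mathcal V)=\varphi(\delta)\le1/(3\Phi_0^2)$. Therefore

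$$\Delta(T_k)\ge\tfrac3{16}\,\Phi_0^2\,\Delta(\mathcal V)\qquad\text{for all }k.$$

The exponent 2 of $1+\Phi_0$ in (8) is optimal.

### 4.3 Dependence on the Number of Steps

In the same setting, given $\Phi_0\ge2$ and $k$, take $\delta=0$ and $\tau>0$ with $\tau^2=\min\{\frac14,\Phi_0/(6\eta(k+1))\}$. Now $\Delta(\mathcal V)=0$. Each step lowers $\theta$ by at most $\frac43\eta\tau^2\sin\theta\cos^3\theta$, which is less than $\theta$. Since $\tan^2\theta$ is convex with derivative $2\sin\theta/\cos^3\theta$, each step lowers $\Phi$ by at most $3\eta\tau^2$. After $k$ steps, $\Phi\ge\Phi_0/2\ge1$, and so $0\le z\le\tau/2$. Therefore

$$\Delta(T_k)\ge\frac{3\tau^2}{16}=\min\Big\{\frac3{64},\ \frac{\Phi_0}{32\,\eta(k+1)}\Big\}.$$

The second term of (8) thus has the right order as well.

In this example, μ vanishes to fourth order at $\theta=\pi/2$. This nonoptimal stationary point has zero Hessian, so Theorem 1 cannot be obtained from second-order optimality conditions.

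## 5 Discussion

### 5.1 Optimization

Theorem 1 does not depend on coordinates, and it applies to any routine that returns a local maximizer. Theorems 2 and 3 concern the iteration (6) on whitened data. We make no claim about the trajectories of the trust-region and conjugate gradient routines used in [2].

An exact signal subspace can also be found by linear algebra [5], [6], [7]. The theorems above describe what maximizing μ achieves, and the two approaches can be combined. If $\mathcal T_0$ is spanned by $m$ leading eigenvectors of $K$, it minimizes $\operatorname{tr}(QK)$. Then (4) and Lemma 2(i) give $\Delta(T_k)\le2\kappa\min_T\Delta(T)$ for all $k$.

### 5.2 Scope of the Bounds

Theorems 1–3 use normality only to pass from μ to the Bayes error. In particular, for $r\le m$, every local maximizer is Bayes-optimal for any class distributions for which the projection on $\mathcal S$ is a sufficient statistic.

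Sections 4.2 and 4.3 establish sharpness for the bound (8) on the loss of μ, with $\kappa$ bounded. We do not claim that the powers of $\kappa$ or the Bayes error bound (9) are optimal.

## 6 Conclusion

Under the hypothesis of Nenadic's theorem, every local maximizer of the μ-measure is Bayes-optimal, and gradient ascent approaches the Bayes error geometrically from almost every start. The first property can be destroyed by an arbitrarily small perturbation of the classes. The guarantee for gradient ascent persists for arbitrary classes as an oracle inequality, whose dependence on the starting point and on the number of steps is optimal in order.

## References

[1] N. Kumar and A.G. Andreou, "Heteroscedastic Discriminant Analysis and Reduced Rank HMMs for Improved Speech Recognition," *Speech Comm.*, vol. 26, pp. 283-297, 1998.

[2] Z. Nenadic, "Information Discriminant Analysis: Feature Extraction with an Information-Theoretic Objective," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 29, no. 8, pp. 1394-1407, 2007.

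[3] M. Padmanabhan and S. Dharanipragada, "Maximizing Information Content in Feature Extraction," *IEEE Trans. Speech and Audio Processing*, vol. 13, no. 4, pp. 512-519, 2005.

[4] R.D. Cook and L. Forzani, "Likelihood-Based Sufficient Dimension Reduction," *J. Am. Statistical Assoc.*, vol. 104, no. 485, pp. 197-208, 2009.

[5] R.D. Cook and S. Weisberg, "Sliced Inverse Regression for Dimension Reduction: Comment," *J. Am. Statistical Assoc.*, vol. 86, pp. 328-332, 1991.

[6] B.C. Peters, R. Redner, and H.P. Decell, "Characterizations of Linear Sufficient Statistics," *Sankhyā A*, vol. 40, pp. 303-309, 1978.

[7] H.P. Decell, P.L. Odell, and W.A. Coberly, "Linear Dimension Reduction and Bayes Classification," *Pattern Recognition*, vol. 13, pp. 241-243, 1981.

[8] L.H. Nghiem, F.K.C. Hui, S. Müller, and A.H. Welsh, "Likelihood-Based Surrogate Dimension Reduction," arXiv:2310.13858, 2023.

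[9] R.A. Hauser, A. Eftekhari, and H.F. Matzinger, "PCA by Determinant Optimization Has No Spurious Local Optima," arXiv:1803.04049, 2018.

[10] P. Wang et al., "A Global Geometric Analysis of Maximal Coding Rate Reduction," arXiv:2406.01909, 2024.

[11] P. Wang, P. Chen, R. Jiang, and L. Balzano, "On the Benign Optimization Landscape and Geometry of Heteroscedastic Probabilistic PCA," arXiv:2606.27189, 2026.

[12] A. Bietti, J. Bruna, and L. Pillaud-Vivien, "On Learning Gaussian Multi-Index Models with Gradient Flow," arXiv:2310.19793, 2023.

[13] K. Das and Z. Nenadic, "Approximate Information Discriminant Analysis: A Computationally Simple Heteroscedastic Feature Extraction Technique," *Pattern Recognition*, vol. 41, no. 5, 2008.

[14] S. Hara et al., "Separation of Stationary and Non-Stationary Sources with a Generalized Eigenvalue Problem," *Neural Networks*, vol. 33, pp. 7-20, 2012.

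[15] D. Zhang and L. Balzano, "Global Convergence of a Grassmannian Gradient Descent Algorithm for Subspace Estimation," arXiv:1506.07405, 2015.

## Appendix I: Proof of Proposition 1

Let the columns of $S$ and $W$ be orthonormal bases of $\mathcal V$ and $\mathcal V^\perp$. Put $L_*=L(\mathcal V)$ and

$$U=TS,\qquad V=TW,\qquad C=U^{\top}U,\qquad F=I-V^{\top}V=W^{\top}QW .$$

The matrix $U$ is square and $UU^{\top}+VV^{\top}=I_m$. Hence $C$ and $F$ have the same eigenvalues other than $1$, with the same multiplicities. It follows that $\Phi(T,\mathcal V)=\operatorname{tr}(F^{-1}-I)$ and $\|F^{-1}\|\le\rho$. The same trace formula holds for $T_+$, with $F_+=W^{\top}(I-P_+)W$.

*Step 1: The change in Φ.* Put $B=V^{\top}HV$ and $E=W^{\top}KW$. Since $\operatorname{tr}E\le L_*/a\le1/\rho$, we have $0\le E\le F$. Lemma 2(iii) then gives $0\le B\le2F$. Lemma 2(ii) and $\eta\le\frac14$ give

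$$F_+\ge\tfrac12(F+2\eta B)+\tfrac12(F-2\eta E)>0 .$$

We use the scalar inequalities

$$(1+2\eta x)^{-1}\le1-\eta x\quad(0\le x\le2),\qquad(1-2\eta x)^{-1}\le1+4\eta x\quad(0\le x\le1),$$

applied to $F^{-1/2}BF^{-1/2}$ and $F^{-1/2}EF^{-1/2}$, respectively. Since matrix inversion is convex and order reversing on positive definite matrices,

$$F_+^{-1}\le F^{-1}-\tfrac\eta2F^{-1}BF^{-1}+2\eta F^{-1}EF^{-1}.$$

Set $\Gamma=VF^{-1}$, so that $\|\Gamma\|\le\rho$. Taking traces gives

$$\Phi(T_+,\mathcal V)\le\Phi(T,\mathcal V)-\tfrac\eta2\operatorname{tr}(\Gamma^{\top}H\Gamma)+2\eta\rho^2L_*/a. \tag{11}$$

*Step 2: Moments supported on $\mathcal V$.* On families $e=(X_i,x_i)_{i\le c}$ of symmetric matrices and vectors, define a norm and two seminorms by

$$\|e\|^2=\big\langle\|X_i\|_F^2+\|x_i\|^2\big\rangle,\qquad\ell(e)^2=\big\langle\|QX_i\|_F^2+\|Qx_i\|^2\big\rangle,$$

$$g(e)^2=\big\langle\|TX_iT^{\top}\Gamma\|_F^2+\|\Gamma^{\top}Tx_i\|^2\big\rangle .$$

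Then $\ell(e)\le\|e\|$ and $g(e)\le\rho\|e\|$. For $d=(D_i,\boldsymbol m_i)$ we have $\ell(d)^2=L(T)$, and (7) gives $\operatorname{tr}(\Gamma^{\top}H\Gamma)\ge g(d)^2/b$.

Let $\Lambda_i=S^{\top}D_iS$, $\alpha_i=S^{\top}\boldsymbol m_i$, and $d^\circ=(S\Lambda_iS^{\top},S\alpha_i)$. From $\Gamma\Gamma^{\top}=(I-UU^{\top})(UU^{\top})^{-2}$ we get $U^{\top}\Gamma\Gamma^{\top}U=C^{-1}-I$. Also, $S^{\top}QS=I-C$. Hence

$$g(d^\circ)^2=\big\langle\operatorname{tr}[\Lambda_iC\Lambda_i(C^{-1}-I)]+\alpha_i^{\top}(C^{-1}-I)\alpha_i\big\rangle,$$

$$\ell(d^\circ)^2=\big\langle\operatorname{tr}[\Lambda_i^2(I-C)]+\alpha_i^{\top}(I-C)\alpha_i\big\rangle .$$

The vector terms compare because $C^{-1}-I\ge I-C$. For the matrix terms, use a basis in which $C=\operatorname{diag}(\lambda_j)$. Since $\Lambda_i$ is symmetric, their difference is

$$\operatorname{tr}(\Lambda_iC\Lambda_iC^{-1})-\operatorname{tr}\Lambda_i^2=\frac12\sum_{j,l}(\Lambda_i)_{jl}^2\Big(\frac{\lambda_j}{\lambda_l}+\frac{\lambda_l}{\lambda_j}-2\Big)\ge0 .$$

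Thus $\ell(d^\circ)\le g(d^\circ)$.

*Step 3: General moments.* We have

$$\|d-d^\circ\|^2=\big\langle2\|W^{\top}D_iS\|_F^2+\|W^{\top}D_iW\|_F^2+\|W^{\top}\boldsymbol m_i\|^2\big\rangle\le2L_* .$$

By Step 2 and the triangle inequality,

$$\ell(d)\le g(d)+(1+\rho)\|d-d^\circ\|\le g(d)+2\rho\sqrt{2L_*}.$$

Squaring gives $g(d)^2\ge L(T)/2-8\rho^2L_*$. Substituting in (11), we obtain

$$\Phi(T_+,\mathcal V)\le\Phi(T,\mathcal V)-\frac\eta{4b}\big[L(T)-(16+8\kappa)\rho^2L_*\big].$$

The proposition follows because $\kappa\ge1$. ■

## Appendix II: Proof of Proposition 2

Realize $\mathcal T_0$ as the row space of an $m\times n$ matrix $\Xi$ with independent standard Gaussian entries. Let $S$ and $W$ be orthonormal basis matrices of $\mathcal V$ and $\mathcal V^\perp$. Then $\Xi_1=\Xi S$ and $\Xi_2=\Xi W$ are independent standard Gaussian matrices.

The $j$th diagonal entry of $(S^{\top}T_0^{\top}T_0S)^{-1}$ is the minimum of $\|z\|^2$ over $z\in\mathcal T_0$ with $S^{\top}z=e_j$. One such vector is $z=\Xi^{\top}x_j$, where $x_j=\Xi_1(\Xi_1^{\top}\Xi_1)^{-1}e_j$. Hence

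$$\Phi(T_0,\mathcal V)\le\sum_{j=1}^sX_j,\qquad X_j=\|\Xi_2^{\top}x_j\|^2 .$$

The number $\|x_j\|^{-2}$ is the squared distance from column $j$ of $\Xi_1$ to the span of the other columns. So $X_j$ is distributed as a ratio $\chi^2_{n-s}/\chi^2_{m-s+1}$ of independent variables. This gives the bound on the expectation.

For $\nu\ge1$ we have $\Pr(\chi^2_\nu\le u)\le\Pr(\chi_1^2\le u)\le\sqrt u$. Conditioning on the numerator gives $\Pr(X_j>u)\le\sqrt{n/u}$. Therefore

$$\Pr\Big(\sum_jX_j>t\Big)\le\sum_j\mathbb E\min\{1,X_j/t\}\le s\int_0^1\sqrt{\frac n{tu}}\,du=2s\sqrt{\frac nt}.$$

Take $t=4s^2n/\delta^2$. ■

## Appendix III: Proof of Corollary 1

Theorem 1 shows that (b) implies (c). Since μ attains its maximum, (c) implies (a).

Assume (a). Let $T$ be Bayes-optimal, and let $\psi$ be a Bayes rule for $T\mathrm R$. Write $q_i=\log(p_if_i)$, where $f_i$ is the density of class $i$. For almost every $x$, the index $\psi(Tx)$ maximizes $q_i(x)$. Let $O_i$ be the nonempty open set on which $i$ is the unique maximizer.

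Fix $v\in\ker T$ and $i\ne j$. The decision $\psi(Tx)$ is constant along each line $x+tv$. By Fubini's theorem and continuity, $q_i-q_j\ge0$ on the whole line for almost every $x\in O_i$. Likewise, $q_i-q_j\le0$ on the whole line for almost every $x\in O_j$.

The coefficient of $t^2$ in $(q_i-q_j)(x+tv)$ does not depend on $x$, so it must be zero. The coefficient of $t$ must then vanish for almost every $x\in O_i$. It equals

$$v^{\top}\Sigma_j^{-1}(x-\boldsymbol m_j)-v^{\top}\Sigma_i^{-1}(x-\boldsymbol m_i),$$

which is affine in $x$ and therefore vanishes identically.

Thus neither $u=\Sigma_i^{-1}v$ nor $\boldsymbol m_i^{\top}u$ depends on $i$. Since $\langle\boldsymbol m_i\rangle=0$, we get $\boldsymbol m_i^{\top}u=0$. Then (1) gives $v=\langle\Sigma_i\rangle u=u$. Hence $D_iv=0$ and $\boldsymbol m_i^{\top}v=0$ for all $v\in\ker T$. This means that $\mathcal S\subseteq\mathcal T$, which gives (b). ■

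## Appendix IV: Proof of Corollary 2

Work in coordinates in which the population is whitened, and whiten the sample by $\hat\Sigma^{-1/2}=I+O_P(N^{-1/2})$. Any other whitening differs by an orthogonal map, under which (6) is equivariant and the law of the start is invariant. The priors and moments of the whitened sample are within $O_P(N^{-1/2})$ of their population values. In particular, $\hat\kappa=O_P(1)$. Let $\hat L$ and $\hat\Delta$ be the corresponding versions of $L$ and $\Delta$.

(i) The quantity $\sqrt{L(T)}$ is the Euclidean norm of the array $(\sqrt{p_i}\,QD_i,\sqrt{p_i}\,Q\boldsymbol m_i)_i$, and it is Lipschitz in $Q$. Hence, uniformly over orthonormal $T$, both $\sqrt{\hat L(T)}$ and $\sqrt{L(T\hat\Sigma^{-1/2})}$ are within $O_P(N^{-1/2})$ of $\sqrt{L(T)}$. Here $L$ is evaluated on the row space of its argument.

Since $L(\mathcal S)=0$, (4) gives $\hat\Delta(\mathcal S)=O_P(1/N)$. Apply Theorem 2 to the sample with $\mathcal V=\mathcal S$. By Proposition 2, $\Phi_0=O_P(1)$, and so

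$$\hat\Delta(T_{k_N})=O_P(1/N+1/k_N). \tag{12}$$

By (4), the same order holds for $\hat L(T_{k_N})$, and therefore for $L(T_{k_N}\hat\Sigma^{-1/2})$. Lemma 1 for the population completes the proof of (i).

(ii) Let $m=r$. By (4) and the first inequality in (10), $\Delta(T)\ge\frac\gamma{4b}\sum_j\sin^2\theta_j$. So $\mathcal S$ is the unique minimizer of $\Delta$ on the Grassmannian, and its Hessian there is positive definite. Choose a closed coordinate ball $\mathcal B$ centered at $\mathcal S$ on which the Hessian is positive definite. Let $\delta>0$ be a lower bound for $\Delta$ outside $\mathcal B$.

The function $\hat\Delta$ converges to $\Delta$ in probability, uniformly with its first two derivatives. Together with (12) for $k_N=N$, this shows that the following hold with probability tending to one:

1. $\hat\Delta$ is strictly convex on $\mathcal B$;
2. $\hat\Delta>\delta/2$ outside $\mathcal B$;
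3. $\hat\Delta(T_N)<\delta/2$.

On this event, $\mathcal B$ contains every global minimizer of $\hat\Delta$ and, by Lemma 2(i), every iterate after the $N$th. It contains at most one stationary point. Lemma 2(i) also shows that the gradients tend to zero, so every limit point of the iterates is stationary. The feature spaces therefore converge to the unique global minimizer of $\hat\Delta$. ■
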